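# Generic Identification of Latent Group Effects from Calibrated Scores: A Complete Criterion for Finite Mixtures of Nonparametric Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which effects of an unobserved group can be recovered from calibrated probability scores. The group has a known number of classes. Within each class the observed variables follow the same known directed acyclic graph, and every conditional density may depend on the class. The analyst holds one or more scores, each equal to the posterior class probability given an arbitrary subset of the observed variables. For variables in $[0,1]$ with positive continuous or smooth densities, we give a necessary and sufficient condition for generic identification, in the sense of Baire category, of the group effect on any outcome given any controls. The outcome and controls must all be inputs of one score, or all lie in a *core* that is computed from the graph and the score inputs in polynomial time. In every other case we construct a continuum of observationally equivalent models. For finite state spaces, necessity holds almost everywhere. Sufficiency and $\sqrt n$-consistent estimation hold almost everywhere under explicit conditions on the numbers of levels.

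*Keywords:* latent groups, calibration, graphical models, finite mixtures, exclusion restrictions

## 1. Introduction

Many studies compare groups whose members cannot be picked out in the data. What the data contain is a probability of membership, computed elsewhere from some of the recorded variables. Whether this probability can stand in for the missing label depends on how those variables relate to the rest.

Fair lending audits illustrate the difficulty. Race probabilities are computed from surname and location by the BISG method (Elliott et al., 2009). Kurbucz (2026a) shows that such a score identifies a constant group effect under three conditions. It must be calibrated given the controls, be excluded from the outcome equation, and vary given the controls. An audit can violate each of them. The score ignores credit characteristics, location may affect the price directly, and controlling for every input leaves the score with no variation. The auditor may also know things that this model does not use, for example that surname has no direct bearing on later default.

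This leads to the general form of Kurbucz's question: *given a graph of exclusion restrictions among the observed variables, and calibrated scores with arbitrary inputs, exactly which group effects are identified?* We answer it for finite mixtures of Bayesian networks with a known common graph, a known number of classes and positive densities.

There are three contributions. The first is an identification theorem for continuous variables. The graph splits into consecutive blocks of three kinds. A *single* block is identified by a score that uses it and all earlier variables. A *double* block is identified by a score that uses any one of its variables. A *triple* block needs only the class shares. Identifying a block also identifies everything before it. The last two cases use a completeness-type condition, which we prove to be generic.

The second is the converse. Apart from effects that can be read directly from one score, generically nothing else is identified. The criterion is therefore exact for every graph, collection of scores, outcome and set of controls. It does not depend on the number of classes.

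The third is a version for discrete data. The converse holds almost everywhere for all finite state spaces. Identification, with a $\sqrt n$ rate, holds almost everywhere when the variables of one block have enough levels.

The results draw on three literatures. In work on *proxy-based disparity estimation*, Kurbucz (2026a,b) and McCartan et al. (2025) obtain point identification from one exclusion restriction. Cross and Manski (2002) and Kallus et al. (2022) give bounds without it. In graphical terms, these are the two smallest cases of our problem.

In work on *mixtures and measurement error*, three conditionally independent measurements identify a latent class (Kruskal, 1977; Hu, 2008; Allman et al., 2009). Two measurements leave an invertible matrix undetermined (Hall and Zhou, 2003; Henry et al., 2014). We use that matrix ambiguity throughout. We also use the operator inversion familiar from proxy methods (Kuroki and Pearl, 2014; Miao et al., 2018). Kasahara and Shimotsu (2009) and Hu and Shum (2012) treat Markov dependence.

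In work on *graphical identification*, the complete algorithm of Shpitser and Pearl (2008) uses neither a finite latent state space nor a score. Allman et al. (2015) classify networks with a binary hidden parent of at most four binary variables, and ask for simple graphical rules that determine which parameters are identified. Gordon et al. (2023) give sufficient conditions for large sparse graphs. Stanghellini and Vantaggi (2013) and Alexandr et al. (2024) study local identification of two-class undirected models. We know of no earlier necessary and sufficient criterion for identification from calibrated scores.

Section 2 states the model and Section 3 the criterion. Section 4 applies it to audits. Section 5 treats finite state spaces and estimation. Sections 6 and 7 discuss limitations and conclude. Proofs are in the Appendix.

## 2. Model and Assumptions

Write $[j]=\{1,\dots,j\}$. The observed variables are $V=(V_1,\dots,V_m)$. The latent group is $G\in[K]$, with $K\ge2$ known. A known directed acyclic graph on $[m]$ is numbered so that the parent set satisfies $\mathrm{pa}(j)\subseteq[j-1]$. The *family* of $j$ is $F_j=\mathrm{pa}(j)\cup\{j\}$. Fix a smoothness order $r\in\{0,1,\dots,\infty\}$.

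**Assumption 1 (Graphical mixture).** The density of $(G,V)$ on $[K]\times[0,1]^m$ is
$$\pi_g\prod_{j=1}^m f_j^g(v_j\mid v_{\mathrm{pa}(j)}),$$
where the shares $\pi_g$ are positive and the conditional densities $f_j^g$ are positive and $C^r$.

A missing arrow is an exclusion restriction that holds within each class. The group may affect every variable, and its effects may vary freely with the parents. Let $\Theta$ be the set of all such parameters $\theta=(\pi,f_1,\dots,f_m)$, with the $C^r$ topology. It is a Baire space. A property is *generic* if it holds on a countable intersection of dense open subsets of $\Theta$.

**Assumption 2 (Calibration).** For known sets $W_1,\dots,W_S\subseteq[m]$, with $S\geq1$, the analyst observes the scores $p_s=\mathbb P(G=\cdot\mid V_{W_s})$.

Each score is calibrated given its own inputs, and need not be calibrated given anything else. The inputs may come anywhere in the graph. A score with no inputs reports the shares $\pi$.

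Two parameters are *equivalent* if they give the same law of $V$ and the same scores. They then give the same law of each $(G,V_{W_s})$. A quantity is *identified at $\theta$* if it takes the same value at every equivalent parameter in $\Theta$.

For an outcome $Y=V_y$, controls $X=V_J$ with $y\notin J$, and classes $g\ne h$, the *group effect* is the function
$$\tau(x)=\mathbb E[Y\mid G=g,X=x]-\mathbb E[Y\mid G=h,X=x].$$
Taking $J=\mathrm{pa}(y)$ gives the structural effect, and $J=\emptyset$ gives the marginal gap. Put $T=J\cup\{y\}$.

Two graphical notions are needed. An index $t\in\{0,\dots,m\}$ is a *cut* if $[t]\subseteq\mathrm{pa}(j)$ for all $j>t$. Consecutive cuts $t<t'$ delimit a *block* $(t,t']$. A *triangle* is a set of three variables such that none of their families contains another. Its members need not be conditionally independent, and they always lie in one block. We call a block

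- *single* if it has one variable;
- *double* if it has several variables and no triangle;
- *triple* if it contains a triangle.

Different graphs can define the same model, so we fix a convenient one.

**Lemma 1 (Normal form).** *Without changing the set of laws allowed by Assumption 1, the graph can be reoriented and renumbered in polynomial time so that every double block $(t,t']$ has $\mathrm{pa}(t+1)=\mathrm{pa}(t+2)=[t]$.*

From now on the graph is in normal form.

The last assumption says that varying a variable moves the densities it enters in sufficiently many directions. Let $I\subseteq[m]$ have one or two elements. A *frame* $\ell$ assigns an ordered pair of distinct values to each variable in $I$. The *slice* $\theta[\ell]$ consists of those $f_j=(f_j^g)_{g\in[K]}$ whose family meets $I$, with the variables in $I$ restricted to the frame values. It is thus an array of continuous functions
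$$\{1,2\}^{F_j\cap I}\times[0,1]^{F_j\setminus I}\to\mathbb R^K .$$
Let $\mathcal S_I$ be the affine space, with the supremum norm, of all arrays of this shape in which, for $j\notin I$, every component of the $j$th function integrates to one over $v_j$. No sign restriction is imposed. A *polynomial* on $\mathcal S_I$ is a finite sum of bounded multilinear forms evaluated on the diagonal, constants included.

**Assumption 3 (Richness).** The shares $\pi_g$ are distinct. For each such $I$, a polynomial on $\mathcal S_I$ that vanishes at $\theta[\ell]$ for every frame $\ell$ vanishes on all of $\mathcal S_I$.

Ordinary completeness conditions make the same demand of certain linear forms. Assumption 3 is imposed only on the true parameter, and never on its competitors.

**Lemma 2 (Richness is generic).** *For every graph, $K$ and $r$, Assumption 3 holds generically in $\Theta$.*

Andrews (2017) proves genericity results in this spirit for ordinary completeness.

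## 3. Identification

**Definition.** A block is *anchored* in each of the following cases:

1. It is a single block $\{j\}$, and $[j]\subseteq W_s$ for some $s$.
2. It is a double block, and it meets some $W_s$.
3. It is a triple block.

The *core* is $C=[t^*]$, where $t^*$ is the last index of the last anchored block. It is empty if no block is anchored.

**Theorem 1 (Complete criterion).** *Let Assumptions 1 and 2 hold, with the graph in normal form.*

*(a) At every parameter satisfying Assumption 3, the joint law of $(G,V_C)$ is identified.*

*(b) The group effect $\tau$ is generically identified if and only if*
$$T\subseteq C\qquad\text{or}\qquad T\subseteq W_s\ \text{ for some }s. \tag{1}$$
*The same condition is necessary and sufficient for generic identification of the law of $(G,V_T)$.*

Identification here is global and includes the class labels.

The proof of (a) starts from the fact that each exclusion restriction determines the latent law up to a $K\times K$ matrix, which depends on the parents of the excluding variable. Within a block these matrices are linked, so that fixing one fixes the next. In a triple block a quadratic constraint leaves only a relabelling, which the shares remove. In a double block one matrix survives, depending only on the variables before the block. A score on any one variable of the block forces it to be the identity.

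When (1) fails, the ambiguity is a continuum.

**Proposition 2 (Identification failure).** *Let Assumptions 1 and 2 hold and let (1) fail. For every $\theta$ in a dense open subset of $\Theta$, there is a curve of equivalent parameters through $\theta$ along which $\tau(x)$, for some $x$, covers a nondegenerate interval. If the last variable of $T$ forms a single block, this holds at every $\theta\in\Theta$.*

Two constructions suffice. In a single block, probability is moved between two classes in a pattern that no score detects. In a double block, the families form two nested chains. Class differences are shrunk along one chain and inflated by the reciprocal factor along the other. Either change can be carried through all later blocks.

## 4. Consequences for Disparity Audits

Let $Z$ and $L$ be measurements based on surname and location, $X$ a credit characteristic, $Y$ the price, and $Y'$ later repayment. Table 1 applies Theorem 1 to the effect on $Y$ given $X$.

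**Table 1.** Generic identification under Assumptions 1 and 2. The group may affect every variable.

| | Arrows | Blocks in normal form | Score inputs | Identified |
|---|---|---|---|---|
| 1 | $Z\leftarrow X\to Y$ | $\{X\},\{Z,Y\}$ | $X,Z$ | yes |
| 2 | as in 1 | as in 1 | $X$ | no |
| 3 | as in 1 | as in 1 | $Z$ | yes |
| 4 | those of 1, and $Z\to Y$ | $\{X\},\{Z\},\{Y\}$ | $X,Z$ | no |
| 5 | those of 4, and $X\to Y'\leftarrow Y$ | $\{X\},\{Y\},\{Z,Y'\}$ | $X,Z$ | yes |
| 6 | those of 4, and $X\to Y'\leftarrow Z$ | $\{X\},\{Z\},\{Y,Y'\}$ | $X,Z$ | no |
| 7 | $Z\to X\leftarrow L$, $\ X\to Y\leftarrow L$ | one double block | none | no |
| 8 | as in 7 | as in 7 | $X$ | yes |
| 9 | $Z\to X\leftarrow L$, $\ X\to Y$ | one triple block | none | yes |

Rows 1 and 2 are the distributional counterparts of the identification and failure results of Kurbucz (2026a). Rows 3, 5 and 8 show that each of that paper's three conditions can be dispensed with in some graph. In row 3 the score is not calibrated given the control. In row 5 its input $Z$ affects the outcome directly. In row 8 it is a deterministic function of the control.

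Row 9 combines the independence assumption behind BISG with the exclusion of its inputs from the price. The graph implies no conditional independence among three variables, because conditioning on $X$ makes $Z$ and $L$ dependent. Yet $Z,L,Y$ form a triangle, and the shares suffice.

The theorem also says when calibration can be verified without a labelled sample. Apply it with a single score that has no inputs.

**Corollary 1 (Verifying calibration without labels).** *Under Assumption 1, let $C_0$ contain the variables up to the end of the last triple block, with $C_0=\emptyset$ if there is none. The posterior $\mathbb P(G=\cdot\mid V_W)$ is generically determined by the law of $V$ and the class shares if and only if $W\subseteq C_0$.*

**Remark 1 (Panels).** Suppose that within each class $V$ is a nonstationary Markov chain of order $q\ge1$. From the shares alone, the full latent law is generically identified exactly when there are at least $q+3$ periods. Three conditionally independent observations would require $2q+3$ periods. With $q+2$ periods, it is generically identified exactly when some score uses the first or the last period. For $q=1$ and finite state spaces, sufficiency of four periods follows from Allman et al. (2015, Theorem 4).

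## 5. Finite State Spaces and Estimation

Now let $V_j$ take $d_j\ge2$ values in $[0,1]$, with densities taken relative to the uniform distribution on those values. Keep the positive factorisation of Assumption 1 and the scores of Assumption 2. The parameter space is then finite-dimensional.

**Assumption 4 (Order condition).** If the last anchored block $(t,t^*]$ exists and is not single, then:

(i) $d_j\ge K$ for all $j$ in the block;

(ii) for $i<k$ in the block with $i\notin\mathrm{pa}(k)$,
$$d_i\ \ge\ 3+4K\prod_{l\in\mathrm{pa}(k),\ l>i}d_l;$$

(iii) if the block is double, then for some $s$ it contains a variable $w\in W_s$ with
$$d_w\ \ge\ 3+K^2\prod_{l\in[t]\setminus W_s}d_l .$$

These inequalities can always be met, whatever the sizes outside the block, by choosing the sizes inside it from last to first.

**Theorem 3 (Finite state spaces).**

*(a) If (1) fails, the curve of Proposition 2 exists at Lebesgue-almost every parameter, for all $d_j\geq2$.*

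*(b) Under Assumption 4, the law of $(G,V_C)$ is identified at almost every parameter. Hence (1) is then necessary and sufficient for $\tau$ to be identified almost everywhere.*

Given $n$ independent observations, consider the parameters that reproduce the known score functions. Let $\hat\theta$ be one of them that minimises, to within $1/n$, the Euclidean distance between its law of $V$ and the empirical law.

**Corollary 2 (Estimation).** *Under Assumption 4 and (1), at almost every parameter, $\tau_{\hat\theta}(x)-\tau(x)=O_P(n^{-1/2})$ for every $x$.*

**Remark 2 (Some order condition is needed).** In row 3 of Table 1, the law of $(G,V)$ is almost nowhere identified if $K\le d_Z<Kd_X$; see Appendix A.7. We do not claim that the constants in Assumption 4 are the best possible.

## 6. Discussion

The graph imposes conditional independence, whereas Kurbucz (2026a) imposes mean independence and a constant effect. Neither model contains the other.

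The criterion describes what the graph and the score inputs permit. It does not certify a particular distribution, and completeness conditions are in general not testable (Canay et al., 2013). For continuous variables, richness lets one scalar be complete for several others, so the inverse problem can be severely ill-posed. We claim no rate in that case. Theorem 3 shows that the same criterion governs finite models with enough levels, where genericity has its usual measure-theoretic meaning.

Three questions are left open. The first concerns variables known to be unaffected by the group. Such knowledge defines a nongeneric submodel, which Theorem 1(b) does not cover. The second is the exact criterion with scores when Assumption 4 fails. The third is the sharp identified set outside the core.

## 7. Conclusion

In a finite mixture of nonparametric Bayesian networks with a known graph and positive densities, what a calibrated score generically identifies depends only on where its inputs lie in the graph. A single block needs a score on itself and its whole past. A double block needs a score on one of its variables, and a triple block needs only the class shares. Beyond the last block that meets its requirement, the only generically identified group effects are those that one score gives directly.

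## Appendix

Vectors are indexed by class. We write $\odot$ for the componentwise product, $e_g$ for a unit vector, $\mathbf 1$ for the vector of ones and $\mathrm{Id}$ for the identity matrix. The density of $(G,V_{[j]})$ is
$$\Pi_j=\pi\odot f_1\odot\cdots\odot f_j,$$
and $\mathbf 1^\top\Pi_j$ is observed. The symbol $dv_{i:j}$ integrates out $v_i,\dots,v_j$, and nothing if $i>j$. The symbols $\Pi'_j$ and $f'_j$ refer to a competing parameter $\theta'$.

Dilworth's (1950) theorem says that a finite partially ordered set with no three pairwise incomparable elements is a union of two chains. So each double block $(t,t']$ splits into sets $\mathcal A$ and $\mathcal B$, in each of which the families are nested. They increase with the index, because $j\notin F_i$ for $i<j$. For $t\le j\le t'$, put
$$a_j=\bigodot_{l\in\mathcal A,\ l\le j}f_l,\qquad b_j=\bigodot_{l\in\mathcal B,\ l\le j}f_l,$$
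so that $\Pi_j=\Pi_t\odot a_j\odot b_j$. If $k\in\mathcal A$, then $\Pi_t$ and $a_{k-1}$ depend only on $v_{\mathrm{pa}(k)}$. The same holds for $\Pi_t$ and $b_{k-1}$ if $k\in\mathcal B$.

### A.1 Proof of Lemma 1

In a double block $(t,t']$, let $k$ be the first index with $\mathrm{pa}(k)\ne[k-1]$. It exists because $t+1$ is not a cut, and $k\geq t+2$. Put $U=\mathrm{pa}(k)\setminus[t]$.

Every $l>k$ has $U\subseteq\mathrm{pa}(l)$. Otherwise some $u\in U$ lies in $F_{k-1}=[k-1]$ and in $F_k$, but not in $F_l$. Since also $F_{k-1}\not\subseteq F_k$, the variables $k-1,k,l$ would form a triangle.

The conditional law of $V_{t+1},\dots,V_{k-1}$ given $(G,V_{[t]})$ is unrestricted, so it can be factorised in any order. If $U\neq\emptyset$, put $U$ first. This creates a cut and destroys none. After at most $m$ such steps, $U=\emptyset$ in every double block. Then $\mathrm{pa}(k)=[t]$, and $k$ can be moved to position $t+2$ without changing the graph or its blocks. ∎

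Refactorisation is a homeomorphism between the parameter spaces, and a diffeomorphism in the finite case. It therefore preserves both notions of genericity.

### A.2 Proof of Lemma 2

Distinct shares form a dense open set. Fix $I$, a degree $\nu$, a rational $\eta>0$, and an array $\alpha\in\mathcal S_I$ whose entries are polynomials with rational coefficients. Such arrays are dense in $\mathcal S_I$. For a polynomial $D$ on $\mathcal S_I$, let $\|D\|$ be the supremum of $|D|$ on the unit ball about $\alpha$.

Let $O$ be the set of $\theta$ for which finitely many frames $\ell_i$ and reals $\lambda_i$ satisfy
$$\sup_{\deg D\le\nu,\ \|D\|\le1}\Big|D(\alpha)-\sum_i\lambda_iD(\theta[\ell_i])\Big|<\eta .$$

*$O$ is open.* The polynomials in the supremum share a Lipschitz constant on each bounded set. To see this, restrict them to lines and use equivalence of norms on univariate polynomials of degree at most $\nu$. Slices depend continuously on $\theta$, so the strict inequality persists nearby.

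*$O$ is dense.* Parameters with polynomial densities are dense in $\Theta$: approximate $f_j^g$ in $C^r$ by a polynomial $f$, and replace $f$ by $f+1-\int f\,dv_j$. Take such a $\theta$. Its slices and $\alpha$ lie in a finite-dimensional affine space $\mathcal S^0\subset\mathcal S_I$ of polynomial arrays. Let $N$ be the dimension of the space of polynomials of degree at most $\nu$ on $\mathcal S^0$. Choose $N$ frames with all their values distinct.

We can move these $N$ slices independently within $\mathcal S^0$. For each chosen value of each variable in $I$, take a univariate polynomial that equals one there, vanishes at the other chosen values, and has integral zero. Multiply each desired change in an entry of a slice by the corresponding polynomials for the variables in $F_j\cap I$, and add the results to $f_j$. Normalisation is preserved, by the zero integral if $j\in I$ and by the definition of $\mathcal S_I$ otherwise. Small changes in the slices give small changes in $\theta$.

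The interpolation determinant of $N$ points is a nonzero polynomial on $(\mathcal S^0)^N$. An arbitrarily small change therefore makes it nonzero at our slices. There are then $\lambda_i$ with $D(\alpha)=\sum_i\lambda_iD(\theta[\ell_i])$ for every $D$ of degree at most $\nu$, so the new parameter lies in $O$.

Intersect the countably many sets $O$. At a parameter in the intersection, a polynomial that vanishes on all slices vanishes at every $\alpha$, and hence everywhere by continuity. ∎

### A.3 Consequences of richness

**Lemma A.1.** *Let Assumption 3 hold, and let $\xi$ denote a continuous function.*

*(a) For $i\le j$ and any fixed values of the other variables, the components of $\Pi_j$ are linearly independent functions of $v_i$. So are the components of $f_i$.*

*(b) Let $i\le j<k$, with $i\notin\mathrm{pa}(k)$ and $i\in\mathrm{pa}(l)$ for all $j<l<k$. If $\xi(v_{\mathrm{pa}(k)})\in\mathbb R^K$ satisfies $\int\xi^\top\Pi_{k-1}\,dv_{j+1:k-1}\equiv0$, then $\xi\equiv0$.*

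*(c) Let $w$ lie in a double block $(t,t']$ and let $U\subseteq[t]$. Suppose that $\xi(v_{[t]})\in\mathbb R^{K\times K}$ satisfies $\int a_w^\top\xi\,b_w\,dv_U\,dv_{t+1:w-1}\equiv0$. Then $\xi\mathbf 1\equiv0$ if $w\in\mathcal A$, and $\xi^\top\mathbf 1\equiv0$ if $w\in\mathcal B$.*

*(d) Let $i<j<k$ be a triangle and let $u\in F_i\setminus F_j$. For $\xi(v_{\mathrm{pa}(k)})\in\mathbb R^K$, put*
$$\lambda=\int\xi\odot f_{j+1}\odot\cdots\odot f_{k-1}\,dv_{j+1:k-1},\qquad H=\lambda^\top\Pi_j .$$
*Suppose that $H$ is nowhere zero, and is the product of a function free of $v_j$ and a function free of $v_u$. Then at each point exactly one component of $\lambda$ is nonzero.*

*Proof.* In each part we choose $I$ so that $\xi$ does not depend on $v_I$. With the other free variables fixed, the hypothesis gives a polynomial in the slice that vanishes at every frame. By Assumption 3 it still vanishes when we substitute any element of $\mathcal S_I$. Entries not mentioned keep their true values at a fixed frame.

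(a) Let $\xi\in\mathbb R^K$ give a linear relation and take $I=\{i\}$. Substitute $e_g$ for $f_i$. All other factors are positive, so $\xi_g=0$.

(b) Take $I=\{i\}$. The slice contains $f_i$ and every $f_l$ with $j<l<k$. Substitute $e_g$ for $f_i$ and $\gamma_l(v_l)\mathbf 1$ for $f_l$, where $\gamma_l$ is any continuous function with integral one. This gives
$$\int\xi_g\prod_l\gamma_l\,dv_{j+1:k-1}=0 .$$
These products span a dense set of continuous functions, so $\xi_g=0$.

(c) Take $I=\{w\}$, say with $w\in\mathcal A$. Since $U\subseteq\mathrm{pa}(w)$, we may substitute $\gamma(v_U)e_g$ for $f_w$, with $\gamma$ any continuous function. For all $g$ and $h$, integration from the last variable backwards gives $\int a_{w-1}^gb_{w-1}^h\,dv_{t+1:w-1}=1$. Hence $\int\gamma\sum_h\xi_{gh}\,dv_U=0$, and so $\xi\mathbf 1=0$. The other case is symmetric.

(d) Let $x^{11},x^{22}\in[0,1]^j$ differ exactly in coordinates $u$ and $j$. Complete them to a rectangle $x^{\mu\nu}$, in which $\mu$ indexes the value of $v_u$ and $\nu$ the value of $v_j$. The product form gives
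$$H(x^{11})H(x^{22})-H(x^{12})H(x^{21})=0. \tag{2}$$

Let $I$ consist of an element of $F_i\setminus F_k$ and an element of $F_j\setminus F_k$, possibly the same one. Take the frame that lists the values of $v_I$ on the rectangle, adding an unused second value where needed. Changing the frame gives another rectangle and leaves $\xi$ unchanged. Thus the left side of (2) is a polynomial in the slice that vanishes at every frame.

Both $f_i$ and $f_j$ belong to the slice. On the rectangle $f_i$ depends only on $\mu$, and $f_j$ only on $\nu$. Fix $g\ne h$ and substitute for these two functions so that:

- at $\mu=2$ only component $h$ of $f_i$ is nonzero, and at $\mu=1$ component $g$ is nonzero;
- at $\nu=1$ only component $g$ of $f_j$ is nonzero, and at $\nu=2$ component $h$ is nonzero.

This is compatible with normalisation, because no conditional density has to vanish at more than one point. The substitution does not change $\lambda$. It makes $H(x^{21})$ zero, $H(x^{11})$ a nonzero multiple of $\lambda_g(x^{11})$, and $H(x^{22})$ a nonzero multiple of $\lambda_h(x^{22})$. Therefore
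$$\lambda_g(x^{11})\,\lambda_h(x^{22})=0\qquad\text{for all }g\ne h .$$
Neither vector is zero, since the true $H$ is nowhere zero. So $\lambda(x^{11})$ has exactly one nonzero component, and $x^{11}$ was arbitrary. ∎

### A.4 The matrix ambiguity

**Lemma A.2.** *Let $\theta$ satisfy Assumption 3 and let $\theta'$ be equivalent to it.*

*(a) If $\mathrm{pa}(k)\ne[k-1]$, there is a continuous invertible matrix function $M_k(v_{\mathrm{pa}(k)})$ with*
$$\Pi'_{k-1}=M_k\Pi_{k-1},\qquad f_k=M_k^\top f'_k,\qquad \mathbf 1^\top M_k=\mathbf 1^\top .$$

*(b) Suppose that $j$ is not a cut, and let $k$ be the first index after $j$ with $[j]\not\subseteq\mathrm{pa}(k)$. Then $k$ is in the block of $j$. If a continuous $M^*(v_{\mathrm{pa}(k)})$ satisfies $\Pi'_j=\int M^*\Pi_{k-1}\,dv_{j+1:k-1}$, then $M_k=M^*$.*

*Proof.* (a) Equivalence gives $f_k^\top\Pi_{k-1}=f_k'^\top\Pi'_{k-1}$. Multiply by $f_k$ and integrate over $v_k$. The Gram matrix $\int f_kf_k^\top dv_k$ is invertible by Lemma A.1(a). Hence $\Pi_{k-1}=N\Pi'_{k-1}$ for a continuous matrix $N(v_{\mathrm{pa}(k)})$.

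The components of $\Pi_{k-1}$ are linearly independent as functions of a variable in $[k-1]\setminus\mathrm{pa}(k)$. So $N$ is invertible, and we put $M_k=N^{-1}$. The same independence gives $f_k=M_k^\top f_k'$. Integrating this over $v_k$ gives the last identity.

(b) The index $k$ exists because $j$ is not a cut. It is in the same block because variables in later blocks have all of $[j]$ as parents. Choose $i\in[j]\setminus\mathrm{pa}(k)$ and apply Lemma A.1(b) to each row of $M_k-M^*$. ∎

For a double block $(t,t']$ and an invertible $M(v_{[t]})$ with $\mathbf 1^\top M=\mathbf 1^\top$, define
$$\Pi_j^M=\big(M(\Pi_t\odot a_j)\big)\odot\big(M^{-\top}b_j\big),\qquad t\le j\le t'. \tag{3}$$
Direct calculation, using $M^{-\top}\mathbf 1=\mathbf 1$, gives
$$\Pi_t^M=M\Pi_t,\qquad \int\Pi_j^M\,dv_j=\Pi^M_{j-1}\ \ (j>t),\qquad \mathbf 1^\top\Pi^M_j=\mathbf 1^\top\Pi_j. \tag{4}$$

**Lemma A.3.** *If $M$ is $C^r$ and uniformly close enough to $\mathrm{Id}$, then for $t<j\le t'$ the componentwise ratio $\Pi_j^M/\Pi^M_{j-1}$ is a vector of positive $C^r$ conditional densities that depends only on $v_{F_j}$.*

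*Proof.* Both factors in (3) are positive for $M$ near $\mathrm{Id}$, by compactness. The factor for the chain not containing $j$ cancels in the ratio, and the other factor depends only on $v_{F_j}$. Normalisation follows from (4). ∎

### A.5 Proof of Theorem 1(a)

Let $\theta'$ be equivalent to $\theta$. Any score determines the shares, so $\pi'=\pi$. This settles the case of an empty core. Otherwise let $(t,t^*]$ be the last anchored block. We show that $\Pi'_{t^*}=\Pi_{t^*}$. If the block is single, this holds because $[t^*]\subseteq W_s$.

*Triple block.* Take a triangle $i<j<k$ and $u\in F_i\setminus F_j$. Lemma A.2(a) gives $\Pi_j'=\Lambda\Pi_j$, where
$$\Lambda=\int M_k\,\mathrm{diag}(f_{j+1}\odot\cdots\odot f_{k-1})\,dv_{j+1:k-1},\qquad\mathbf 1^\top\Lambda=\mathbf 1^\top .$$
Each component of $\Pi'_j=\Pi'_{j-1}\odot f'_j$ is positive and has the product form required by Lemma A.1(d). So every row of $\Lambda$ has exactly one nonzero entry. Its columns sum to one, and hence it is a permutation matrix at every point. Integration gives
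$$\pi=\int\Lambda\Pi_j\,dv_{1:j}. \tag{5}$$
Being continuous on a cube, $\Lambda$ is constant. The shares are distinct, so (5) forces $\Lambda=\mathrm{Id}$. Thus $\Pi_j'=\Pi_j$.

If $j<t^*$, apply Lemma A.2(b) with $M^*=\mathrm{Id}$. For the index $k>j$ defined there, it gives $M_k=\mathrm{Id}$ and hence $\Pi'_k=\Pi_k$. Repeating this step reaches $t^*$.

*Double block, step 1 (one matrix remains).* Variables $t+1$ and $t+2$ have incomparable families. Name the chains so that $t+1\in\mathcal A$ and $t+2\in\mathcal B$. By the normal form, $M=M_{t+2}$ depends only on $v_{[t]}$. Lemma A.2(a) gives $\Pi'_{t+2}=\Pi^M_{t+2}$.

Suppose that $\Pi'_j=\Pi_j^M$ with $t+2\le j<t^*$, and take $k$ from Lemma A.2(b). Put
$$(\alpha_l,\beta_l,P)=\begin{cases}(\Pi_t\odot a_l,\ b_l,\ M)&\text{if }k\in\mathcal B,\\ (b_l,\ \Pi_t\odot a_l,\ M^{-\top})&\text{if }k\in\mathcal A.\end{cases}$$
Then $\Pi_l^M=(P\alpha_l)\odot(P^{-\top}\beta_l)$, with $\alpha_k=\alpha_{k-1}$ and $\beta_k=\beta_{k-1}\odot f_k$. The matrix
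$$M^*=\mathrm{diag}(P^{-\top}\beta_{k-1})\,P\,\mathrm{diag}(\beta_{k-1})^{-1}$$
is continuous, depends only on $v_{\mathrm{pa}(k)}$, and satisfies $M^*\Pi_{k-1}=\Pi^M_{k-1}$. By (4) and Lemma A.2(b), $M_k=M^*$. Hence $\Pi'_{k-1}=\Pi^M_{k-1}$. The identity $f_k=M_k^\top f'_k$ now reads
$$(P^{-\top}\beta_{k-1})\odot f'_k=P^{-\top}\beta_k,$$
so $\Pi_k'=\Pi_k^M$. By induction and (4), $\Pi'_j=\Pi^M_j$ for all $t\le j\le t^*$.

*Double block, step 2 (the score fixes the matrix).* Let $w\in W_s$ lie in the block and put $U=[t]\setminus W_s$. The two parameters give the same law to $(G,V_w,V_{[t]\cap W_s})$. Therefore
$$\int(\Pi_w^M-\Pi_w)\,dv_U\,dv_{t+1:w-1}\equiv0 .$$
Component $c$ of the integrand is $a_w^\top\xi\,b_w$, where
$$\xi_{gh}=\Pi_t^g\Big(M_{cg}(M^{-\top})_{ch}-\mathbb 1\{g=h=c\}\Big).$$

Apply Lemma A.1(c). If $w\in\mathcal A$, summing over $h$ gives $M_{cg}=\mathbb 1\{g=c\}$. If $w\in\mathcal B$, summing over $g$ gives $(M\Pi_t)_c(M^{-\top})_{ch}=0$ for $h\ne c$. Since $M\Pi_t=\Pi'_t$ is positive, $M^{-\top}$ is diagonal, and its rows sum to one. In both cases $M=\mathrm{Id}$, so $\Pi'_{t^*}=\Pi_{t^*}$. ∎

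### A.6 Proofs of Proposition 2 and Theorem 1(b)

Call a density $\Pi_t'$ *admissible at $t$* if it satisfies Assumption 1 for the graph on $[t]$ and gives the true laws of $V_{[t]}$ and of each $(G,V_{W_s\cap[t]})$. Admissibility at $m$ is equivalence. Put $\chi(v_j)=v_j-\int v_j\,dv_j$.

*Step 1 (extension).* Let $t\ge t^*$ be a cut, and let $\Pi'_t=\Pi_t+\delta$ be admissible with $\delta$ uniformly small. We extend it over the next block, which is not anchored.

If the block is single, set $\Pi'_{t+1}=\Pi_{t+1}+\delta$. This is positive and has marginal $\Pi'_t$. It factorises as required because $\mathrm{pa}(t+1)=[t]$. It is admissible because $\mathbf 1^\top\delta=0$ and $\delta$ has zero marginal on each $W_s\cap[t]$.

If the block $(t,t']$ is double, it meets no $W_s$. Use (3) with
$$M=\mathrm{Id}+\frac{\delta\,\mathbf 1^\top}{\mathbf 1^\top\Pi_t}.$$
Then $\mathbf 1^\top M=\mathbf 1^\top$ and $M\Pi_t=\Pi'_t$. By (4) and Lemma A.3, $\Pi^M_{t'}$ is admissible.

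Both extensions are continuous in $\delta$ and return the true density at $\delta=0$. So any curve of admissible densities through $\Pi_t$ extends, locally, to a curve of equivalent parameters. It remains to find such a curve at the end of the block containing $k=\max T$. Since (1) fails, $k>t^*$.

*Step 2 ($k$ forms a single block).* For small $\epsilon$, set
$$\Pi'_k=\Pi_k+\epsilon\,(e_g-e_h)\prod_{j\in T}\chi(v_j).$$
Since $k\in T$, the marginal $\Pi_{k-1}$ is unchanged. Each $W_s$ omits a member of $T$, so the score marginals are unchanged. Thus $\Pi'_k$ is admissible. The density $P(\cdot,x)$ of $(G,X)$ is also unchanged, and $\tau(x)$ changes by
$$\epsilon\Big(\frac1{P(g,x)}+\frac1{P(h,x)}\Big)\prod_{j\in J}\chi(x_j)\int v_y\,\chi(v_y)\,dv_y .$$
For suitable $x$ this is a nonzero multiple of $\epsilon$, at every $\theta$.

*Step 3 ($k$ lies in a double block $(t,t']$).* Put $q=\Pi_t/(\mathbf 1^\top\Pi_t)$ and $M=(1-\epsilon)\mathrm{Id}+\epsilon\,q\mathbf 1^\top$. Then $M\Pi_t=\Pi_t$, and the block meets no $W_s$. So $\Pi^M_{t'}$ is admissible for small $\epsilon$. In (3), the vector $a_{t'}$ is replaced by
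$$(1-\epsilon)a_{t'}+\epsilon\,(q^\top a_{t'})\mathbf 1 .$$

Let $\Delta_x(\theta)$ be the derivative of $\tau(x)$ at $\epsilon=0$. It is continuous in $\theta$. It is also real-analytic along segments of the convex set $\Theta$, being built from products, integrals and ratios with positive denominators. If it is nonzero at one parameter, it is therefore nonzero on a dense open set. We exhibit such a parameter. In both cases below, every conditional density not mentioned equals one.

If $y>t$, name the chains so that $y\in\mathcal A$, and take $f_y^g=1+\chi(v_y)$. Then $q=\pi$, $b_{t'}=\mathbf 1$ and $\tau\neq0$. The transformation multiplies $\tau$ by $1-\epsilon$.

If $y\le t$, then $k\in J$. Name the chains so that $k\in\mathcal A$, and take $f_y^g=1+\chi(v_y)$ and $f_k^g=1+\chi(v_k)$. Now $q_g$ is a strictly increasing function of $v_y$ alone. For each class $c$, the transformation replaces $f_k^c$ by $(1-\epsilon)f_k^c+\epsilon\{1+q_g(v_y)\chi(v_k)\}$. With $\kappa_c=\mathrm{Cov}(Y,q_g(Y)\mid G=c)$, differentiation gives
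$$\Delta_x=\chi(x_k)\Big(\frac{\kappa_g}{1+\chi(x_k)}-\kappa_h\Big).$$
Since $\kappa_g>0$ and $\chi$ takes at least two nonzero values, this is nonzero for some $x$. This proves Proposition 2.

If (1) holds, the law of $(G,V_T)$, and hence $\tau$, is generically identified. This follows from Lemma 2 and Theorem 1(a) when $T\subseteq C$, and directly from the score when $T\subseteq W_s$. If (1) fails, Proposition 2 shows that neither is identified on a dense open set. This proves Theorem 1(b). ∎

### A.7 Proofs for Section 5

*Theorem 3(a).* Section A.6 applies unchanged. Now $\Delta_x$ is a nonzero rational function, so its zero set is null.

*Theorem 3(b).* Take as coordinates of $\theta$ the entries of $\pi$ and of each conditional density, omitting the last entry of each. At almost every $\theta$ these coordinates are algebraically independent over $\mathbb Q$. Fix such a $\theta$. For a set $I$, let $\mathbb F$ be the field generated by $\pi$ and the densities whose families do not meet $I$.

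We first prove a substitute for Assumption 3.

**Claim.** *Let $D$ be a polynomial on $\mathcal S_I$ with coefficients in $\mathbb F(\xi_1,\dots,\xi_N)$, for arbitrary reals $\xi_1,\dots,\xi_N$. Suppose that $d_i\ge N+3$ for all $i\in I$. If $D$ vanishes at every slice of $\theta$, then $D\equiv0$.*

The coordinates of the densities whose families meet $I$ are algebraically independent over $\mathbb F$. Adjoining $N$ numbers to $\mathbb F$ lowers their transcendence degree by at most $N$. So after at most $N$ of them are discarded, the rest are independent over $\mathbb F(\xi_1,\dots,\xi_N)$.

Each discarded coordinate refers to at most one level of each $i\in I$. Choose a frame that avoids these levels and the last levels. The free coordinates of its slice are distinct retained coordinates of $\theta$. A polynomial over $\mathbb F(\xi_1,\dots,\xi_N)$ that vanishes there is zero. This proves the claim.

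We now check Lemma A.1 within the last anchored block, which is the only place where Section A.5 uses it. Part (a) asks that some $K\times K$ minor be nonzero. By Assumption 4(i), such a minor is a nonzero polynomial with rational coefficients: take the $f_i^g$ to be point masses at distinct levels and all other densities equal to one. It is therefore nonzero at $\theta$.

The polynomials in the proofs of (b), (c) and (d) involve at most
$$K\prod_{l\in\mathrm{pa}(k),\,l>j}d_l,\qquad K^2\prod_{l\in U}d_l,\qquad 4K\prod_{l\in\mathrm{pa}(k),\,l>j}d_l$$
values of $\xi$, respectively. In (b) and (d), the members of $I$ lie in the block, are at most $j$, and are not parents of $k$. In (c), we use the pair $(s,w)$ of Assumption 4(iii). So Assumption 4 allows the claim to replace Assumption 3 in every case.

The only other use of continuous state spaces was to deduce $\Lambda=\mathrm{Id}$ from (5). For a fixed permutation-valued function $\Lambda$, equation (5) is polynomial in $\theta$ with rational coefficients. It holds at our $\theta$, and hence identically. Setting $\pi=e_g$ and keeping the densities positive gives $\Lambda e_g=e_g$ at every point. So $\Lambda=\mathrm{Id}$, and Section A.5 goes through. ∎

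*Corollary 2.* The true parameter competes in the minimisation. By the triangle inequality, the fitted law of $V$ is within $O_P(n^{-1/2})$ of the true law.

Let $\Phi$ send $\theta$ to its law of $V$ and its score functions. This map is rational. Its image $\mathcal M$ is semialgebraic, with dimension equal to the generic rank of $\Phi$. On the semialgebraic subset $\mathcal M_0$ where $\tau$ is identified, $\tau$ is a semialgebraic function.

By semialgebraic stratification (Bochnak et al., 1998, Chapter 9), there is a closed semialgebraic set $\mathcal Z$ of smaller dimension outside which $\mathcal M$ is a $C^1$ manifold, $\mathcal M_0$ is relatively open, and $\tau$ is $C^1$ on $\mathcal M_0$. The set $\Phi^{-1}(\mathcal Z)$ is null. Otherwise it would contain an open set on which $\Phi$ has less than its generic rank. By Theorem 3(b), $\tau$ is therefore Lipschitz on a neighbourhood of $\Phi(\theta)$ in $\mathcal M$, for almost every $\theta$. The rate follows. ∎

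*Remark 2.* Order the variables as $X,Z,Y$. If $d_Z<Kd_X$, there is a nonzero function $\xi(x)\in\mathbb R^K$ with $\int\xi(x)^\top\Pi_2(x,z)\,dx=0$ for all $z$. Use (3) with $Z\in\mathcal A$ and $M=\mathrm{Id}+\epsilon(e_1-e_2)\xi^\top$. For small $\epsilon$ this gives a parameter with the same laws of $V$ and of $(G,Z)$. If $d_Z\ge K$, then at almost every parameter the components of $\Pi_2$ are linearly independent in $z$ for each $x$. Hence $M\Pi_2\ne\Pi_2$ for $\epsilon\neq0$. ∎
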